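# The Exploiter Is Almost Free: Self-Play at the Statistical Cost of the Nash Value Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play algorithms for two-player zero-sum Markov games use function approximation for three purposes: to represent the Nash value, to represent best-response values for an exploiter, and to absorb Bellman backups. Existing regret bounds charge for all three in their $\sqrt K$ term. The bound of Jin, Liu and Yu, over $K$ episodes of length $H$, is $\tilde O(H\sqrt{d_{\rm BE}K\log(|\mathcal F||\mathcal G|)})$.

We show that only the first purpose has to be charged. Under the same realizability and completeness assumptions, our algorithm has regret $\tilde O(\sqrt{d_{\rm N}K(\log|\mathcal F|+H)})$ plus a burn-in term. Here $\mathcal F$ only has to contain the Nash value, and $d_{\rm N}\le d_{\rm BE}$ is the Bellman-Eluder dimension of its Nash residuals. The best-response class and the auxiliary class enter only the burn-in, which is polynomial in $H$, their log-cardinalities and two eluder dimensions. The leading term is optimal for linear games up to logarithmic factors, and some burn-in is unavoidable.

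## 1 Introduction

A policy in a competitive game is only as good as its performance against a best response. A self-play learner must therefore estimate the equilibrium and also search for the weaknesses of its current policy. Jin, Liu and Yu [1] turned this observation into a provable algorithm for zero-sum Markov games (MGs) with general function approximation. Their main player acts optimistically, and their exploiter learns to respond to her. With exact realizability and completeness, their main theorem gives

$$\mathrm{Reg}(K)=O\Big(H\sqrt{d_{\rm BE}\,K\log(KH|\mathcal F||\mathcal G|/\delta)}\Big).\tag{1}$$

The exploiter affects every complexity parameter in (1). The class $\mathcal F$ must contain the best-response value of each policy it induces. The class $\mathcal G$ must contain all best-response backups. The Bellman-Eluder (BE) dimension $d_{\rm BE}$ measures all best-response residuals. These objects can be far more complex than the equilibrium. For example, a state abstraction that preserves the Nash value need not preserve best-response values. This raises a question:

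> **Must the rate of self-play depend on the complexity of the exploiter?**

We show that it need not. Our contributions are as follows.

- **A sharper bound in the original parameters.** Under the assumptions of [1], we replace (1) by $\tilde O(\sqrt{d_{\rm BE}K(\log|\mathcal F|+H)})$ plus a burn-in term. The outer factor $H$ and the auxiliary class both leave the leading term.
- **A leading term free of the exploiter.** We let best-response values lie in a separate class $\mathcal W$. The leading term then depends only on the Nash class $\mathcal F$ and the dimension $d_{\rm N}$ of its Nash residuals.
- **Consequences and limits.** If a Bellman-complete game of dimension $M$ has Nash values $Q^\star,V^\star$ that are linear in $m\le M$ known features, the regret is $\tilde O(m\sqrt{HK})+\mathrm{poly}(H,M,\log K)$. The coefficient of $\sqrt K$ has no polynomial dependence on $M$. We also prove that the exploiter's complexity cannot be removed from the burn-in.

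Like the algorithm of [1], ours is not computationally efficient. It needs upper bounds on the dimensions as input. Its burn-in involves a point-mass eluder dimension, so (1) can still be the better bound when $K$ is small relative to that dimension.

**Technical challenges.** The reward cancels in the difference of two temporal-difference (TD) errors. We therefore test the exploiter's value function against a Nash candidate, which acts as a control variate. This helps only if the two functions are close on the data. Optimistic play does not ensure that in a game, because a state reached after the min-player's mistake need not affect the initial value. We enforce closeness with rare probing episodes.

A second difficulty is that the best statistic for testing a Nash candidate depends on unknown backups and variances. A union bound over the possibilities would put $\log|\mathcal G|$ back into the leading term. We instead learn the statistic online, from the same low-variance differences.

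### 1.1 Related Works

**Markov games with general function approximation.** The exploiter framework and the multi-agent BE dimension are due to [1], building on [2]. Related guarantees have been obtained by optimism [3], posterior sampling [4] and a single regularized objective [5]. In these model-free self-play bounds, the classes needed for best responses and completeness enter the $\sqrt K$ term.

**Linear Markov games.** Xie et al. [6] introduced this model. Li, Di, Zhao and Gu [7] recently obtained regret $\tilde O(M\sqrt{HK}+M^6H^4)$ in dimension $M$, in our normalization. Their algorithm is efficient and controls the two-sided duality gap, but it requires linear transitions. Their uncertainty envelope and exploration episodes are the closest precedent for our widths and probes.

**Markov decision processes.** The use of total variance and reference values goes back to [8, 9]. Optimal horizon dependence with nonlinear function approximation was obtained in [10, 11], assuming completeness for first and second moments of all bounded value functions. Those papers move the complexity of a bonus class into lower-order terms, and [10] also uses occasional extra exploration. We make no assumption on second moments.

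**Statistical tools.** Our goal resembles that of orthogonal learning [12], where a nuisance class affects only lower-order terms. We borrow testing by betting [13], an inner exponential-weights learner for Bellman backups [14], defensive forecasting [15], online calibration of moments [16], and the eluder counting argument [17].

## 2 Preliminaries

We study an episodic zero-sum game $\mathrm{MG}(H,\mathcal S,\mathcal A,\mathcal B,\mathbb P,r)$ with finite action sets and a fixed initial state $s_1$. Rewards are deterministic and nonnegative. Their sum along any trajectory, from any step and state, is at most one. Write $z=(s,a,b)$ and $[\mathbb P_hV](z)=\mathbb E_{s'\sim\mathbb P_h(\cdot|z)}V(s')$.

**Values.** The Nash values are $Q^\star,V^\star$. The values of a Markov policy $\mu$ of the max-player against its best response are $Q^{\mu,\dagger},V^{\mu,\dagger}$. Both pairs satisfy $Q_h=r_h+\mathbb P_hV_{h+1}$ and $V_{H+1}=0$, with

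$$V^\star_h(s)=\max_{q\in\Delta_{\mathcal A}}\min_b q^\top Q_h^\star(s,\cdot,b),\qquad V^{\mu,\dagger}_h(s)=\min_b\mu_h(s)^\top Q_h^{\mu,\dagger}(s,\cdot,b).$$

**Learning objective.** The learner controls both players. If the max-player executes $\mu^k$ in episode $k$, then

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big[V_1^\star(s_1)-V_1^{\mu^k,\dagger}(s_1)\big].$$

A policy $\mu$ is *$\epsilon$-approximate Nash* if $V_1^{\mu,\dagger}(s_1)\ge V_1^\star(s_1)-\epsilon$.

### 2.1 Function Approximation

The learner receives three finite classes, each a product over $h\in[H]$:

- a Nash class $\mathcal F$, with values in $[0,1]$;
- a response class $\mathcal W\supseteq\mathcal F$, with values in $[0,1]$;
- an auxiliary class $\mathcal G$, with values in $[0,2]$.

Set $\mathcal F_{H+1}=\mathcal W_{H+1}=\{0\}$. For $f\in\mathcal F$, let $\mu_{f,h}(s)$ be a maximin strategy of the matrix $f_h(s,\cdot,\cdot)$. Ties are broken by a fixed rule that depends on $f$ only through $f_h$.

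A *candidate* is a pair $\theta=(f,w)\in\Theta:=\mathcal F\times\mathcal W$. It proposes $w$ as the best-response value of $\mu_f$. Define

$$Q_{\theta,h}=w_h,\qquad V_{\theta,h}(s)=\min_b\mu_{f,h}(s)^\top w_h(s,\cdot,b),\qquad \mathcal E_h\theta=Q_{\theta,h}-r_h-\mathbb P_hV_{\theta,h+1}.$$

In the policy pair $\pi_\theta$, the max-player uses $\mu_f$ and the min-player takes a minimizing $b$. We identify $f\in\mathcal F$ with the candidate $(f,f)$. Then $V_{f,h}(s)$ is the value of the matrix game $f_h(s,\cdot,\cdot)$, and $\mathcal E_hf$ is the Nash Bellman residual.

**Assumption 1 ($\xi$-realizability).** Some $f^\star\in\mathcal F$ satisfies $\max_h\|f_h^\star-Q_h^\star\|_\infty\le\xi$. For each $f\in\mathcal F$, some $w^f\in\mathcal W$ satisfies $\max_h\|w^f_h-Q_h^{\mu_f,\dagger}\|_\infty\le\xi$.

**Assumption 2 ($\xi$-completeness).** For each $\theta\in\Theta$ and $h\in[H]$, some $u\in\mathcal G_h$ satisfies $\|u-r_h-\mathbb P_hV_{\theta,h+1}\|_\infty\le\xi$.

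The assumptions of [1] imply these with $\mathcal W=\mathcal F$ and $\xi=\max\{\varepsilon_{\rm real},\varepsilon_{\rm comp}\}$.

We call $f^\star$ and the pairs $\theta^f=(f,w^f)$ the *true candidates*. Maxima and minima are nonexpansive in the supremum norm, so

$$\|\mathcal E_hf^\star\|_\infty,\ \|\mathcal E_h\theta^f\|_\infty\le2\xi,\qquad V_{f^\star,1}\ge V_1^\star-\xi,\qquad V_{\theta^f,1}\le V_1^{\mu_f,\dagger}+\xi.\tag{2}$$

## 3 Main Results

### 3.1 Algorithm

The algorithm keeps a coarse set $\Theta^k$ of candidates and a fine set $\mathcal C^k$ of Nash candidates. Its parameters are specified in Section 3.3.

> **Algorithm 1 (Anchored Exploiter).** For $k=1,\dots,K$:
>
> 1. **Optimistic planning.** Choose $f^k\in\arg\max_{f\in\mathcal C^k}V_{f,1}(s_1)$.
> 2. **Finding the exploiter.** Choose $(\theta^k,g^k)$ to minimize $V_{\theta,1}(s_1)$ over all $\theta=(f^k,w)\in\Theta^k$ and $g\in\mathcal C^k$ such that $\theta$ *matches* $g$. Set $\pi^k=\pi_{\theta^k}$ and $\Delta^k=V_{f^k,1}(s_1)-V_{\theta^k,1}(s_1)$.
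> 3. **Data collection.** With probability $1-p$, run a *regular* episode using $\pi^k$. Otherwise draw $j$ uniformly from $[H]$, use $\pi^k$ before step $j$, and use the *probing policy* from step $j$ on.
> 4. **Update** the sets and online learners below.

If $\mathcal C^k$ is empty, use a fixed element of $\mathcal F$ for $f^k,\theta^k,g^k$. A maximum over an empty set is zero.

Let $I$ be the set of regular episodes, and let $I_k=I\cap[k-1]$. The TD error of $\theta$ in episode $i$ is

$$\ell_h^i(\theta)=Q_{\theta,h}(z_h^i)-r_h^i-V_{\theta,h+1}(s_{h+1}^i).$$

TD errors, residuals, and their differences between two candidates all lie in $[-2,2]$.

**Coarse set and probing.** A candidate $\theta$ is *consistent* before episode $k$ if, for all $j\le k$, all $h$ and all $e\in Q_{\theta,h}-\mathcal G_h$,

$$\sum_{i<j}\Big[e(z_h^i)\ell_h^i(\theta)-\tfrac12e(z_h^i)^2\Big]\le\beta_0.\tag{3}$$

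This is the least-squares constraint of [1], with the squares expanded. Let $\Theta^k$ contain the pairs $(f,w)$ for which both $(f,w)$ and $f$ are consistent. Let $\mathcal F^k=\mathcal F\cap\Theta^k$. These sets shrink with $k$.

Call $f\in\mathcal F^k$ and $\theta\in\Theta^k$ *linked* if $\theta\in\mathcal F^k$ or $\theta=(f,w)$ for some $w$. Define the widths

$$\omega_h^k(z)=\max_{f,\theta\text{ linked}}|f_h(z)-Q_{\theta,h}(z)|,\qquad \omega_h^k(s)=\max_{a,b}\omega_h^k(s,a,b).$$

The probing policy plays an action pair attaining $\omega_h^k(s)$.

**Exploiter test.** Let $\mathrm{clip}$ denote truncation to $[-1,1]$. The score of a stake $t$ on an outcome $x$ is

$$S_\lambda(t,x)=tx-t^2(\lambda x^2+\tau_0).$$

A candidate $\theta$ *matches* $g$ before episode $k$ if, for all $h$ and all $e=(Q_{\theta,h}-u)-(g_h-u')$ with $u,u'\in\mathcal G_h$,

$$\sum_{i\in I_k}S_\alpha\Big(\mathrm{clip}\frac{e(z_h^i)}{8\tau_0},\ \ell_h^i(\theta)-\ell_h^i(g)\Big)\le\frac\beta\alpha+\zeta.\tag{4}$$

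Every $g$ matches itself, so Step 2 is feasible whenever $\mathcal C^k$ is nonempty.

**Variance forecasts.** *Hedge with rate $\eta$* gives each expert a probability proportional to $\exp(\eta x)$, where $x$ is its total gain in earlier regular episodes.

In a regular episode $i$, after seeing $z_h^i$, we forecast $y_h^i=\ell_h^i(\theta^i)^2$ by a number $v_h^i\in[0,4]$. The forecast determines a threshold and a stake for each $e\in\mathcal X_h:=\mathcal F_h-\mathcal G_h$:

$$\tau_h^i=8(\gamma v_h^i+\tau_0),\qquad t_h^i(e)=\mathrm{clip}\big(e(z_h^i)/\tau_h^i\big).$$

The forecaster for step $h$ runs Hedge on $\mathcal X_h\cup\{\bot\}$ with rate $\frac14\sqrt{\beta/K}$. Expert $e$ gains $t_h^i(e)^2(y_h^i-v_h^i)$, and expert $\bot$ gains $v_h^i-y_h^i$. Given the current weights $q$, form the continuous function

$$\Psi(v)=\sum_{e\in\mathcal X_h}q_e\,\mathrm{clip}\Big(\frac{e(z_h^i)}{8(\gamma v+\tau_0)}\Big)^2-q_\bot.$$

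If $\Psi(0)\le0$, forecast $0$. Otherwise, if $\Psi(4)\ge0$, forecast $4$. In the remaining case forecast a zero of $\Psi$ in $[0,4]$.

**Fine set.** For each $h$ and each $g,f\in\mathcal F$, a bettor runs Hedge on $\mathcal X_h$ with rate $\alpha$. Expert $e$ gains

$$S_\gamma\big(t_h^i(e),\ell_h^i(g)\big)+S_\gamma\big(-t_h^i(e),\ell_h^i(f)\big).$$

The bettor's stake $\hat t_h^i(g,f)$ is the average of the $t_h^i(e)$ under its current weights. Define

$$\mathcal C^k=\Big\{g\in\mathcal F^k:\ \sum_{i\in I_k}S_\gamma\big(\hat t_h^i(g,f),\ell_h^i(g)\big)\le\frac{\iota_h}\gamma+\zeta\ \text{ for all }h\in[H],\ f\in\mathcal F\Big\}.\tag{5}$$

The tests in (5) are indexed by $\mathcal F$ alone. The class $\mathcal G$ is used only to learn their stakes.

### 3.2 Complexity Measure

We use the distributional eluder dimension of [2] at scale $1/K$.

**Definition 1.** Let $\mathcal H$ be a function class and $\mathcal D$ a family of distributions. Then $\dim(\mathcal H,\mathcal D)$ is the largest $n$ for which there are $x\ge1/K$, $\sigma_1,\dots,\sigma_n\in\mathcal D$ and $e_1,\dots,e_n\in\mathcal H$ with

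$$\sum_{i<j}(\mathbb E_{\sigma_i}e_j)^2\le x^2\quad\text{and}\quad|\mathbb E_{\sigma_j}e_j|>x\qquad\text{for all }j\le n.$$

Let $\mathcal D_\Delta$ be the point masses. Let $\mathcal D_{\Theta,h}$ be the laws of $z_h$ under the policies $\pi_\theta$. Write $\dim_h\mathcal H=\min\{\dim(\mathcal H,\mathcal D_\Delta),\dim(\mathcal H,\mathcal D_{\Theta,h})\}$.

**Definition 2.** The dimensions for the leading term are

$$d_{\rm BE}=\max_h\dim_h\{\mathcal E_h\theta:\theta\in\Theta\},\qquad d_{\rm N}=\max_h\dim_h\{\mathcal E_hf:f\in\mathcal F\}.$$

The dimensions for the burn-in are

$$d_\Delta=\max_h\dim(\{\mathcal E_h\theta:\theta\in\Theta\},\mathcal D_\Delta),\qquad d_{\rm rel}=\max_h\dim_h\{\mathcal E_h\theta-\mathcal E_hg:\theta\in\Theta,\ g\in\mathcal F\}.$$

When $\mathcal W=\mathcal F$, the quantity $d_{\rm BE}$ is exactly the dimension in (1). The Nash dimension $d_{\rm N}$ is at most $d_{\rm BE}$. It is also at most the online BE dimension of [1], which governs the easier task of earning the Nash value against an arbitrary opponent. All four dimensions are at most $|\mathcal S||\mathcal A||\mathcal B|$.

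### 3.3 Theoretical Guarantees

Fix $\delta\in(0,1]$. Let $N=\max_h\max\{|\mathcal W_h|,|\mathcal G_h|\}$ and $\iota_h=\log(4H|\mathcal F_h||\mathcal F_{h+1}|/\delta)$. Choose any $\beta$ and $L$ with

$$\beta\ge7\log(2HN/\delta),\qquad \sum_h\iota_h\le L\le H\beta.$$

The smallest admissible $L$ is at most $2\log|\mathcal F|+H\log(4H/\delta)$. Given $1\le d\le D$, put

$$\Gamma=\frac{H^4D^3\beta^2}{dL},\qquad R=\sqrt{dLK}+H\sqrt D\,K\xi+\Gamma.$$

If $R>K/2$, the guarantees below hold for any algorithm. Otherwise run Algorithm 1 with

$$p=\frac RK,\quad\gamma=\frac{dL}{8R},\quad\alpha=\frac{HD\beta}{8R},\quad\tau_0=\sqrt D\,\xi+\frac1K,\quad\zeta=\frac{4K\xi^2}{\tau_0},\quad\beta_0=32\beta+4K\xi^2.$$

**Theorem 3 (Regret).** Suppose that Assumptions 1 and 2 hold, that $D\ge d_\Delta$, and that either

- **(a)** $d\ge d_{\rm BE}$, or
- **(b)** $d\ge d_{\rm N}$ and $D\ge d_{\rm rel}$.

There is an absolute constant $C$ such that, with probability at least $1-\delta$,

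$$\mathrm{Reg}(K)\le C\log^2(2K)\Big(\sqrt{dLK}+H\sqrt D\,K\xi+\Gamma\Big).$$

The regret includes the probing episodes. The burn-in $\Gamma$ depends on $K$ only through the scale in Definition 1.

Part (a) with $\mathcal W=\mathcal F$ has the same leading dimension as (1), but neither the outer factor $H$ nor $\log|\mathcal G|$. When $d_\Delta=d_{\rm BE}$, its misspecification term also agrees with that of [1] up to logarithms.

Part (b) removes the remaining dependence on the exploiter. For $\xi=0$ and $K\ge\Gamma^2/(dL)$, the regret is $\tilde O(\sqrt{dK(\log|\mathcal F|+H)})$ with $d=\max\{1,d_{\rm N}\}$.

**Corollary 4 (Sample complexity).** Under the same conditions, let $\hat k$ minimize $\Delta^k$. With probability at least $1-\delta$, the policy $\mu_{f^{\hat k}}$ is $O(\log^2(2K)R/K)$-approximate Nash. For $\xi=0$, it is $\epsilon$-approximate Nash once

$$K\ge C'\log^4(2K)\Big(\frac{dL}{\epsilon^2}+\frac\Gamma\epsilon\Big),$$

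where $C'$ is an absolute constant.

### 3.4 Lower Bounds

Zhou, Gu and Szepesvári [18] prove an expected regret lower bound of $\Omega(M\sqrt{H^3K})$ for $M$-dimensional linear MDPs with per-step rewards in $[0,1]$. It holds for $M\ge5$, $H\ge3$ and $K$ at least a constant times $M^2H$. In our normalization it reads $\Omega(M\sqrt{HK})$. These instances admit $d=\tilde O(M)$ and $L=\tilde O(HM)$, as shown in Appendix B. The term $\sqrt{dLK}$ is therefore tight on them up to logarithms.

The burn-in cannot be bounded in terms of the Nash class alone.

**Proposition 5.** For every $n\ge1$ there are classes with $|\mathcal F|=2$ and $N=n+1$, and a family of games with $H=2$, with the following properties. Each game satisfies Assumptions 1 and 2 with $\xi=0$, and has $d_{\rm N}\le1$ and $d_\Delta,d_{\rm rel}\le n$. Every algorithm has $\mathbb E\,\mathrm{Reg}(K)\ge\min\{K,n\}/4$ on some game in the family.

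## 4 Examples

**Linear function approximation.** Call a game *complete in dimension $M$* if there are known vector spaces $\Phi_h$ of bounded functions, each of dimension at most $M$, such that

$$r_h+\mathbb P_hV_{(f,w),h+1}\in\Phi_h$$

for all $[0,1]$-valued $f_{h+1},w_{h+1}\in\Phi_{h+1}$, where $\Phi_{H+1}=\{0\}$. This is a norm-free form of the linear self-completeness condition in [1]. It holds for linear MGs, and for tabular MGs with $M=|\mathcal S||\mathcal A||\mathcal B|$.

**Proposition 6.** If the game is complete in dimension $M$, then with probability at least $1-\delta$,

$$\mathrm{Reg}(K)=\tilde O\big(M\sqrt{HK}+H^3M^3\big).$$

The leading term of the sample complexity is $\tilde O(HM^2/\epsilon^2)$, compared with $\tilde O(H^2M^2/\epsilon^2)$ in [1]. The transitions need not be linear.

**A simple equilibrium in a complex game.** Suppose in addition that $Q_h^\star\in\mathcal Q_h$ and $V_h^\star\in\mathcal V_h$, for known vector spaces of bounded functions of dimension at most $m\le M$. This is the game version of the linear $Q^\star/V^\star$ condition of [19]. The small spaces need not contain best-response values or be closed under any Bellman operator.

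**Proposition 7.** In this setting, with probability at least $1-\delta$,

$$\mathrm{Reg}(K)=\tilde O\big(m\sqrt{HK}+H^3M^5/m^2\big).$$

Applying [1] here requires the large spaces, and the resulting bound scales with $M\sqrt K$.

For a concrete case, take a tabular game in which $Q_h^\star(s,a,b)$ depends on $s$ only through one of $n$ known labels. Proposition 7 gives the leading term $\tilde O(n|\mathcal A||\mathcal B|\sqrt{HK})$. The number of states enters only the burn-in.

## 5 Conclusion

The exploiter in self-play can be treated as a nuisance parameter. After a polynomial burn-in, the regret is governed by the Nash class alone, with the optimal horizon dependence for linear games. We have not determined the optimal degree of the burn-in. It also remains open whether $d_\Delta$ and $d_{\rm rel}$ can be replaced there by $d_{\rm BE}$.

## Appendix A. Proofs for Section 3

Throughout, $\lesssim$ hides absolute constants and $\kappa=\log(2K)$. We may assume $R\le K/2$. Since $dL\le HD\beta$, the parameters satisfy

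$$\Gamma\ge H^3D^2\beta,\quad\beta\le K,\quad\gamma\le\alpha\le\tfrac18,\quad H\tau_0\le p\le\tfrac12,\quad K\gamma^2\le HD\beta.\tag{6}$$

For any sequence of at most $K$ stakes, the AM–GM inequality gives

$$4\xi\sum_i|t_i|\le\tau_0\sum_it_i^2+\zeta.\tag{7}$$

Let $\rho_\tau(x)=\min\{x^2/\tau,|x|\}$. It is nonincreasing in $\tau$. With $t=\mathrm{clip}(x/\tau)$,

$$tx=\rho_\tau(x),\qquad\tau t^2\le\rho_\tau(x),\qquad\rho_\tau(x+x')\le4\rho_\tau(x)+4\rho_\tau(x').\tag{8}$$

The function $\max_{|t|\le1}(tx-\tau t^2/2)$ is jointly convex in $(x,\tau)$ and lies between $\rho_\tau(x)/2$ and $\rho_\tau(x)$. For random $x$ and $\tau>0$, Jensen's inequality therefore gives

$$\rho_{\mathbb E\tau}(\mathbb Ex)\le2\,\mathbb E\rho_\tau(x).\tag{9}$$

### A.1 Auxiliary Lemmas

The first two lemmas are standard. The third adapts the counting argument of [17] to varying thresholds.

**Lemma 8 (Concentration).** Let $(X_i)$ be adapted, with conditional means $\bar X_i$. Let $\lambda>0$ satisfy $\lambda|X_i|\le1/2$. With probability at least $1-e^{-x}$, all partial sums satisfy

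$$\sum(X_i-\bar X_i)\le\lambda\sum X_i^2+x/\lambda.\tag{10}$$

If $X_i\in[0,8]$, then with probability at least $1-2e^{-x}$, all partial sums satisfy

$$\sum X_i\le2\sum\bar X_i+32x,\qquad\sum\bar X_i\le2\sum X_i+32x.\tag{11}$$

*Proof.* For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. Hence $\exp\sum(\lambda X_i-\lambda^2X_i^2-\lambda\bar X_i)$ is a supermartingale, and Ville's inequality gives (10). Applying (10) to $\pm X_i$ with $\lambda=1/16$ gives (11). ∎

**Lemma 9 (Hedge).** Run Hedge with rate $\eta$ on $n$ experts whose gains satisfy $\eta|x_e^i|\le1$. For every expert $e$ and every initial segment of rounds,

$$\sum_ix_e^i\le\sum_i\langle q^i,x^i\rangle+\frac{\log n}\eta+\eta\sum_i\|x^i\|_\infty^2.$$

*Proof.* For $|y|\le1$ we have $e^y\le1+y+y^2$. The logarithm of the total weight therefore grows by at most $\eta\langle q^i,x^i\rangle+\eta^2\|x^i\|_\infty^2$ in round $i$. It starts at $\log n$ and ends at or above $\eta\sum_ix_e^i$. ∎

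**Lemma 10 (Pigeonhole).** Let $\mathcal H$ be bounded by $2$, with $\dim(\mathcal H,\mathcal D)\le d'$. Take sequences $e_k\in\mathcal H$ and $\sigma_k\in\mathcal D$ of length at most $K$, and put $c_{ik}=|\mathbb E_{\sigma_i}e_k|$.

- **(a)** If $\sum_{i<k}c_{ik}^2\le\Lambda$ for all $k$, then $\sum_kc_{kk}^2\le1+4d'+2\kappa d'\Lambda$.
- **(b)** If $\tau_i\ge1/K$ and $\sum_{i<k}\rho_{\tau_i}(c_{ik})\le\Lambda$ for all $k$, then $\sum_kc_{kk}\le\sum_k\tau_k+2d'+\kappa d'\Lambda$.

*Proof.* Fix $x\ge1/K$. Suppose a set $E$ of indices satisfies, for each $k\in E$,

$$c_{kk}>x,\qquad\sum_{i\in E,\,i<k}\min\{c_{ik}^2/x^2,1\}\le n.$$

We claim that $|E|\le d'(n+1)$. Process $E$ in order, placing $k$ in the first bin whose current members $i$ satisfy $\sum_ic_{ik}^2\le x^2$. Each bin that rejects $k$ contributes at least $1$ to the displayed sum. So at most $n+1$ bins are used. By Definition 1, each holds at most $d'$ indices.

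For (a), take $E_x=\{k:c_{kk}>x\}$ and $n=\Lambda/x^2$. Then use $\sum_kc_{kk}^2\le1+\int_{1/K}^22x|E_x|\,dx$.

For (b), take $E_x=\{k:\tau_k\le x<c_{kk}\}$. For $i\in E_x$ we have $\min\{c^2/x^2,1\}\le\rho_{\tau_i}(c)/x$, so $n=\Lambda/x$ is valid. Then use $\sum_k(c_{kk}-\tau_k)_+=\int_{1/K}^2|E_x|\,dx$. ∎

**Lemma 11 (Value difference and total variance).** For every $\theta=(f,w)$,

$$V_{f,1}(s_1)-V_{\theta,1}(s_1)\le\sum_h\mathbb E_{\pi_\theta}[\mathcal E_hf-\mathcal E_h\theta],\qquad\sum_h\mathbb E_{\pi_\theta}\ell_h(\theta)^2\le1+4\sum_h\mathbb E_{\pi_\theta}|\mathcal E_h\theta|.$$

*Proof.* Under $\pi_\theta$ we have $\mathbb E[f_h(z_h)\mid s_h]\ge V_{f,h}(s_h)$ and $\mathbb E[w_h(z_h)\mid s_h]=V_{\theta,h}(s_h)$. Also, for any $f$ and any candidate $\theta$,

$$f_h-Q_{\theta,h}=\mathcal E_hf-\mathcal E_h\theta+\mathbb P_h(V_{f,h+1}-V_{\theta,h+1}).\tag{12}$$

Taking expectations and telescoping proves the first claim.

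For the second, let $Z_h=\sum_{j<h}r_j+w_h(z_h)\in[0,2]$, so that $Z_{H+1}\le1$. The conditional mean of $Z_{h+1}$, given the trajectory up to $s_{h+1}$, is $Z_h-\ell_h(\theta)$. Thus $\mathbb E(Z_h-\ell_h(\theta))^2\le\mathbb EZ_{h+1}^2$, which expands to

$$\mathbb E\ell_h(\theta)^2\le\mathbb EZ_{h+1}^2-\mathbb EZ_h^2+2\,\mathbb E[Z_h\,\mathcal E_h\theta(z_h)].$$

Sum over $h$. ∎

**Lemma 12 (Calibration).** For every $h$, every $e\in\mathcal X_h$ and every initial segment of $I$,

$$\sum_it_h^i(e)^2y_h^i\le\sum_it_h^i(e)^2v_h^i+8\sqrt{\beta K},\qquad\sum_iv_h^i\le\sum_iy_h^i+8\sqrt{\beta K}.$$

*Proof.* The forecaster's average gain is $\Psi(v_h^i)(y_h^i-v_h^i)$. It is nonpositive in each of the three cases defining $v_h^i$. Gains lie in $[-4,4]$, and there are at most $N^2+1\le e^\beta$ experts. Apply Lemma 9 to $e$ and to $\bot$. ∎

### A.2 Proof of the Self-play Guarantee

**The good event.** For each $h$, apply (10) to the sequences in the table. Condition on the history up to and including $z_h^i$, together with the type of episode $i$. All stakes are then determined, and $\ell_h^i(\theta)$ has mean $\mathcal E_h\theta(z_h^i)$. In rows E2–E4, set $X_i=0$ for $i\notin I$.

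| | $X_i$ | Range | $\lambda$ | $x$ |
|---|---|---|---|---|
| E1 | $\pm e(z_h^i)\ell_h^i(\theta)$ | $\theta\in\Theta$, $e\in Q_{\theta,h}-\mathcal G_h$ | $1/32$ | $\beta$ |
| E2 | $\hat t_h^i(f^\star,g)\ell_h^i(f^\star)$ and $-\hat t_h^i(g,f^\star)\ell_h^i(f^\star)$ | $g\in\mathcal F$ | $\gamma$ | $\iota_h$ |
| E3 | $-t_h^i(e)(\ell_h^i(g)-\ell_h^i(f^\star))$ | $g\in\mathcal F$, $e\in g_h-\mathcal G_h$ | $\alpha$ | $\beta$ |
| E4 | $\pm\mathrm{clip}(e(z_h^i)/(8\tau_0))(\ell_h^i(\theta)-\ell_h^i(g))$ | $\theta\in\Theta$, $g\in\mathcal F$, $e$ as in (4) | $\alpha$ | $\beta$ |

Next let $\psi_h^k(z)=\max_{\theta\in\Theta^k}|\mathcal E_h\theta(z)|$. Call the four sequences

$$\mathcal E_hf^k,\qquad\mathcal E_hg^k,\qquad\mathcal E_h\theta^k,\qquad\mathcal E_h\theta^k-\mathcal E_hg^k$$

the *selected sequences* at step $h$. Apply (11) with $x=\beta$, conditioning on the first $k-1$ episodes, to:

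- the indicator $\mathbf 1\{k\notin I\}$, and $\psi_h^k(z_h^k)^2$ for each $h$;
- $\mathbf 1\{k\in I\}$ times each of $\omega_h^k(s_h^k)^2$, $y_h^k$, $\tau_h^k$, and $|e_k(z_h^k)|$ for a selected sequence $(e_k)$;
- $\mathbf 1\{k\in I\}\,\rho_{\tau_h^k}(e(z_h^k))$ for each fixed $e$ of the form $\mathcal E_h\theta$ or $\mathcal E_h\theta-\mathcal E_hg$.

All these variables lie in $[0,8]$. In the last two items, the conditional mean is $1-p\ge1/2$ times the expectation under $\pi^k$.

A sequence in E2 depends on $g$ only through $(g_h,g_{h+1})$. So E2 fails with total probability at most $\sum_h2|\mathcal F_h||\mathcal F_{h+1}|e^{-\iota_h}=\delta/2$.

At step $h$, a candidate $(f,w)$ matters only through $(w_h,w_{h+1},f_{h+1})$. There are thus at most $27HN^7$ other one-sided events, each failing with probability at most $e^{-\beta}\le\delta/(128HN^7)$. All the inequalities therefore hold together with probability at least $1-\delta$. We work on this event through the end of Section A.3.

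Define

$$\Omega_h^i=\omega_h^i(s_h^i)+\omega_{h+1}^i(s_{h+1}^i),\qquad U_h=\sum_{i\in I}(\Omega_h^i)^2,$$

$$B_h=\zeta+\frac\beta\alpha+\alpha U_h+\alpha K(\gamma^2+\tau_0^2)+\gamma\sqrt{\beta K}.$$

The next four lemmas hold for all $k\le K$ and $h\le H$. They are proved in Section A.3.

**Lemma 13 (Validity).** We have $f^\star\in\mathcal C^k$. For every $f\in\mathcal F^k$, the candidate $\theta^f$ lies in $\Theta^k$ and matches $f^\star$. Moreover, $\sum_{i\le K}\psi_h^i(z_h^i)^2\lesssim\kappa D\beta_0$.

**Lemma 14 (Probing).** If $\theta\in\Theta^k$, $g\in\mathcal F^k$ and $i\le k$, then $|\ell_h^i(\theta)-\ell_h^i(g)|\le2\Omega_h^i$. Moreover, $\sum_hU_h\lesssim\kappa H^3D\beta_0/p$.

**Lemma 15 (Nash candidates).** Every $g\in\mathcal C^k$ satisfies

$$\sum_{i\in I_k}\rho_{\tau_h^i}\big(\mathcal E_hg(z_h^i)\big)\lesssim\iota_h/\gamma+B_h.$$

**Lemma 16 (Exploiter candidates).** If $\theta\in\Theta^k$ matches $g\in\mathcal C^k$, then

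$$\sum_{i\in I_k}\rho_{\tau_h^i}\big((\mathcal E_h\theta-\mathcal E_hg)(z_h^i)\big)\lesssim B_h.$$

*Proof of Theorem 3 and Corollary 4.*

**Step 1: optimism.** By Lemma 13, $f^\star$ is feasible in Step 1 of the algorithm, and $(\theta^{f^k},f^\star)$ is feasible in Step 2. By (2) and Lemma 11,

$$V_1^\star(s_1)-V_1^{\mu_{f^k},\dagger}(s_1)\le\Delta^k+2\xi,\qquad\Delta^k\le A_k:=\sum_h\Big(|\mathbb E_{\pi^k}\mathcal E_hf^k|+|\mathbb E_{\pi^k}\mathcal E_h\theta^k|\Big).\tag{13}$$

**Step 2: from past errors to current errors.** Let $T_h=\sum_{k\in I}\tau_h^k$. Suppose a selected sequence $(e_k)$ lies in a class $\mathcal H$ with $\dim_h\mathcal H\le d'$, where $d'\ge1$. Suppose also that $\sum_{i\in I_k}\rho_{\tau_h^i}(e_k(z_h^i))\le\Lambda$ for all $k$, where $\Lambda\ge\beta$. We claim that

$$\sum_{k\le K}|\mathbb E_{\pi^k}e_k|\lesssim T_h+\kappa d'\Lambda.\tag{14}$$

If the point masses attain $\dim_h\mathcal H$, apply Lemma 10(b) to the points $z_h^k$ with $k\in I$. Then pass to expectations by (11).

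Otherwise, put $\bar\tau_i=\mathbb E_{\pi^i}\tau_h^i$. This is well defined because $\tau_h^i$ is a function of the past and of $z_h^i$. By (9) and (11),

$$\sum_{i<k}\rho_{\bar\tau_i}(\mathbb E_{\pi^i}e_k)\lesssim\Lambda,\qquad\sum_i\bar\tau_i\lesssim T_h+\beta.$$

Lemma 10(b) with $\mathcal D_{\Theta,h}$ now gives (14).

In case (a), Lemmas 15 and 16 and (8) give $\Lambda\lesssim\iota_h/\gamma+B_h$ for both $\mathcal E_hf^k$ and $\mathcal E_h\theta^k$. Apply (14) with $d'=d$.

In case (b), write $\mathcal E_h\theta^k=\mathcal E_hg^k+(\mathcal E_h\theta^k-\mathcal E_hg^k)$. Apply (14) to $\mathcal E_hf^k$ and $\mathcal E_hg^k$ with $d'=d$ and $\Lambda\lesssim\iota_h/\gamma+B_h$. Apply it to the difference with $d'=D$ and $\Lambda\lesssim B_h$.

In both cases,

$$\sum_kA_k\lesssim\sum_hT_h+\kappa\Big(\frac{dL}\gamma+D\sum_hB_h\Big).\tag{15}$$

**Step 3: the thresholds.** By (11), Cauchy–Schwarz and Lemma 13,

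$$\sum_k\mathbb E_{\pi^k}|\mathcal E_h\theta^k|\lesssim\sum_k\psi_h^k(z_h^k)+\beta\lesssim\sqrt{\kappa D\beta_0K}.$$

Lemma 11 and (11) then give $\sum_h\sum_{k\in I}y_h^k\lesssim K+H\sqrt{\kappa D\beta_0K}$. By Lemma 12, the forecasts $v_h^k$ obey the same bound. Hence

$$\sum_hT_h\lesssim\gamma K+\gamma H\sqrt{\kappa D\beta_0K}+HK\tau_0\lesssim\kappa R.$$

The last step uses $\gamma K\le dLK/R\le R$, together with two consequences of (6): $HK\tau_0\le R$, and $\gamma H\sqrt{D\beta_0K}\lesssim H^{3/2}D\beta+H\sqrt DK\xi\le R$.

**Step 4: the remaining terms.** By definition, $dL/\gamma=DH\beta/\alpha=8R$ and $DH\zeta\le4H\sqrt DK\xi\le4R$. By Lemma 14,

$$D\alpha\sum_hU_h\lesssim\kappa\,\frac{H^4D^3\beta(\beta+K\xi^2)K}{R^2}\le\kappa(\Gamma+H^2D^2\beta)\lesssim\kappa R,$$

where we used $R^2\ge dLK$ and $R^2\ge H^2DK^2\xi^2$. Finally, (6) gives

$$DH\alpha K\gamma^2\le H^2D^2\beta,\qquad DH\alpha K\tau_0^2\le D^2\beta,\qquad DH\gamma\sqrt{\beta K}\le(HD)^{3/2}\beta,$$

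and each right-hand side is at most $\Gamma$.

Substituting into (15) gives $\sum_kA_k\lesssim\kappa^2R$. By (11), there are at most $2R+32\beta$ probing episodes, each with regret at most one. In regular episodes $\mu^k=\mu_{f^k}$, so (13) proves the theorem. The corollary follows from (13) and $\Delta^{\hat k}\le K^{-1}\sum_kA_k$. ∎

### A.3 Proofs of the Concentration Arguments

We write $e_i=e(z_h^i)$ and omit the index $h$ when it is fixed.

*Proof of Lemma 13.* By E1, all partial sums satisfy

$$\Big|\sum e_i\big(\ell^i(\theta)-\mathcal E\theta(z^i)\big)\Big|\le\tfrac18\sum e_i^2+32\beta.$$

For a true candidate, (2) gives $e_i\,\mathcal E\theta(z^i)\le e_i^2/4+4\xi^2$. So every true candidate satisfies (3) at all times. Thus $f^\star\in\mathcal F^k$, and $\theta^f\in\Theta^k$ whenever $f\in\mathcal F^k$.

By E2, (2) and (7), for every $g\in\mathcal F$,

$$\sum_{i\in I_k}S_\gamma\big(\hat t^i(f^\star,g),\ell^i(f^\star)\big)\le\frac{\iota_h}\gamma+\zeta,\qquad\sum_{i\in I_k}S_\gamma\big(-\hat t^i(g,f^\star),\ell^i(f^\star)\big)\le\frac{\iota_h}\gamma+\zeta.\tag{16}$$

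The first inequality shows that $f^\star\in\mathcal C^k$. Since $|\mathcal E\theta^f-\mathcal Ef^\star|\le4\xi$, E4 and (7) show in the same way that $\theta^f$ matches $f^\star$.

Now let $\theta\in\Theta^k$. By completeness, some $e\in Q_{\theta,h}-\mathcal G_h$ is within $\xi$ of $\mathcal E_h\theta$. Then $e_i\,\mathcal E\theta(z^i)\ge\frac34e_i^2-\xi^2$. Combining this with (3) and E1,

$$\tfrac18\sum_{i<k}e_i^2\le\beta_0+32\beta+K\xi^2\le2\beta_0.$$

Hence $\sum_{i<k}\mathcal E\theta(z^i)^2\le33\beta_0$. For each $k$, choose the candidate attaining $\psi_h^k(z_h^k)$. Lemma 10(a), with point masses and $d'=D$, gives the last claim. ∎

*Proof of Lemma 14.* A linked pair satisfies

$$|V_{f,h}(s)-V_{\theta,h}(s)|\le\omega_h^k(s).$$

Indeed, either both quantities are matrix-game values, or both are best-response values against the same strategy $\mu_{f,h}(s)$. In either case the same nonexpansive map is applied to $f_h$ and $Q_{\theta,h}$.

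So the TD errors in episode $i$ of a pair linked at time $i$ differ by at most $\Omega_h^i$. If $\theta=(f,w)\in\Theta^k$ and $g\in\mathcal F^k$, then $f$ is linked to both at every time $i\le k$. The triangle inequality proves the first claim.

By (12), $\omega_h^k(z)\le2\psi_h^k(z)+[\mathbb P_h\omega_{h+1}^k](z)$. Unroll this along the probing policy, which attains $\omega_h^k(s)$ at every state. Jensen's inequality and Cauchy–Schwarz give

$$\omega_j^k(s)^2\le4H\,\mathbb E_{\rm probe}\Big[\sum_{h\ge j}\psi_h^k(z_h)^2\ \Big|\ s_j=s\Big].$$

Episode $k$ starts probing at step $j$ with probability $p/H$. In that case $s_j$ has its law under $\pi^k$. Therefore

$$\frac pH\sum_j\mathbb E_{\pi^k}\omega_j^k(s_j)^2\le4H\,\mathbb E\Big[\sum_h\psi_h^k(z_h^k)^2\ \Big|\ \text{episodes }1,\dots,k-1\Big].$$

Sum over $k$, use (11) on both sides, and apply Lemma 13. This gives

$$\sum_{k\in I}\sum_h\omega_h^k(s_h^k)^2\lesssim\kappa H^3D\beta_0/p.$$

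The sum $\sum_hU_h$ is at most four times the left side. ∎

*Proof of Lemma 15.* All sums are over $I_k$. Let $Y_i=\ell^i(g)-\ell^i(f^\star)$. By Lemma 14, $\sum Y_i^2\le4U_h$. The bettor for $(g,f^\star)$ has the concave gain function

$$J_i(t)=tY_i-t^2\big(\gamma\ell^i(g)^2+\gamma\ell^i(f^\star)^2+2\tau_0\big).$$

Add the constraint in (5) with $f=f^\star$ to the second inequality in (16). This gives

$$\sum J_i\big(\hat t^i(g,f^\star)\big)\le2\iota_h/\gamma+2\zeta.$$

For $|t|\le1$ we have $|J_i(t)|\le|Y_i|+8\gamma+2\tau_0\le4$. By concavity and Lemma 9, every $e\in\mathcal X_h$ therefore satisfies

$$\sum J_i(t^i(e))\le\frac{2\iota_h}\gamma+2\zeta+\frac\beta\alpha+\alpha\sum(|Y_i|+8\gamma+2\tau_0)^2\le\frac{2\iota_h}\gamma+O(B_h).\tag{17}$$

Choose $e\in g_h-\mathcal G_h$ within $\xi$ of $\mathcal E_hg$, and write $t_i=t^i(e)$. The conditional mean of $Y_i$ is within $3\xi$ of $e_i$. By E3, (7) and (8),

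$$\sum t_iY_i\ge\sum\rho_{\tau^i}(e_i)-\tau_0\sum t_i^2-\zeta-4\alpha U_h-\beta/\alpha.$$

Apply Lemma 14 at time $i$, with $\theta=\theta^i$, to each of $g,f^\star\in\mathcal F^i$. This gives $\ell^i(g)^2+\ell^i(f^\star)^2\le4y^i+16(\Omega^i)^2$. By Lemma 12,

$$\gamma\sum t_i^2\big(\ell^i(g)^2+\ell^i(f^\star)^2\big)\le4\gamma\sum t_i^2v^i+32\gamma\sqrt{\beta K}+16\gamma U_h.$$

Since $\gamma\le\alpha$ and $4\gamma v^i+3\tau_0\le\tau^i/2$, the last two displays and (8) imply

$$\sum J_i(t_i)\ge\sum\Big[\rho_{\tau^i}(e_i)-\tfrac12\tau^it_i^2\Big]-O(B_h)\ge\tfrac12\sum\rho_{\tau^i}(e_i)-O(B_h).$$

Together with (17), this bounds $\sum\rho_{\tau^i}(e_i)$. To replace $e$ by $\mathcal E_hg$, use (8) and $K\rho_{8\tau_0}(2\xi)\le\zeta$. ∎

*Proof of Lemma 16.* All sums are over $I_k$. Let $Y_i=\ell^i(\theta)-\ell^i(g)$, with conditional mean $\bar Y_i=(\mathcal E\theta-\mathcal Eg)(z^i)$. By Lemma 14, $\sum Y_i^2\le4U_h$.

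By completeness, some $e$ in (4) is within $2\xi$ of $\mathcal E\theta-\mathcal Eg$. Put $t_i=\mathrm{clip}(e_i/(8\tau_0))$. Using (7), E4 and (4) in turn,

$$\begin{aligned}\sum\rho_{8\tau_0}(e_i)=\sum t_ie_i&\le\sum t_i\bar Y_i+\tau_0\sum t_i^2+\zeta\\&\le\sum t_iY_i+4\alpha U_h+\beta/\alpha+\tau_0\sum t_i^2+\zeta\\&\le2\tau_0\sum t_i^2+8\alpha U_h+2\beta/\alpha+2\zeta.\end{aligned}$$

By (8), $2\tau_0t_i^2\le\frac14\rho_{8\tau_0}(e_i)$. Hence $\sum\rho_{8\tau_0}(e_i)\lesssim B_h$. Replace $e_i$ by $\bar Y_i$ as in the previous proof, and use $\tau^i\ge8\tau_0$. ∎

### A.4 Proof of the Lower Bound

*Proof of Proposition 5.* Let $\mathcal S=\{x,x'\}$, $s_1=x'$, $\mathcal A=\{1,2\}$ and $\mathcal B=[n]$. For $j\in\{1,2\}$, let $r^{(j)}$ equal $1$ at $x'$ and $\mathbf 1\{a=j\}$ at $x$.

A game is indexed by $(a^\circ,b^\circ)\in\mathcal A\times\mathcal B$. Step 1 gives no reward. It leads to $x$ if $b=b^\circ$ and to $x'$ otherwise. The reward at step 2 is $r^{(a^\circ)}$. Take

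$$\mathcal F_1=\{1\},\qquad\mathcal W_1=\mathcal G_1=\{1\}\cup\{\mathbf 1\{b\ne j\}:j\in[n]\},\qquad\mathcal F_2=\mathcal W_2=\mathcal G_2=\{r^{(1)},r^{(2)}\}.$$

We have $Q_1^\star\equiv1$. Every $V_{\theta,2}$ equals $1$ at $x'$ and $0$ or $1$ at $x$. Both assumptions follow with $\xi=0$.

At step 2, every residual and every difference of residuals lies in $\{0,\pm(r^{(1)}-r^{(2)})\}$, a class of dimension at most one. At step 1 the Nash residuals vanish. All other step-1 residuals depend only on $b$, and no value of $b$ can repeat in a point-mass sequence as in Definition 1. This proves the dimension bounds.

Draw $(a^\circ,b^\circ)$ uniformly. Until $b^\circ$ is played at step 1, the observations are the same in every game. So with probability at least $1-(k-1)/n$, it has not been played at step 1 before episode $k$. On that event $\mu^k$ is independent of $a^\circ$, and the episode's regret $1-\mu_2^k(a^\circ\mid x)$ has mean $1/2$. Hence the average expected regret is at least

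$$\frac12\sum_{k\le\min\{K,n\}}\Big(1-\frac{k-1}n\Big)\ge\frac{\min\{K,n\}}4.\qquad∎$$

## Appendix B. Proofs for Section 4

We use two facts about a class of functions bounded by $2$ that lies in a vector space of dimension $n$.

First, the volume argument gives a $1/K$-net in the supremum norm, contained in the class, of size at most $(1+4K)^n$.

Second, its point-mass dimension is $O(n\log(2nK))$. To see this, take an Auerbach basis $\phi_1,\dots,\phi_n$ of its span in the supremum norm. Each function in the class is then $\langle c,\phi(\cdot)\rangle$, with $\|c\|_2\le2\sqrt n$ and $\|\phi(z)\|_2\le\sqrt n$. Russo and Van Roy [17] show that a linear class in $\mathbb R^n$ with parameter norms at most $c_1$ and feature norms at most $c_2$ has eluder dimension $O(n\log(2+c_1c_2/x))$ at scale $x$. Their dimension for this ball bounds ours, because the ball contains zero.

*Proof of Proposition 6.* By backward induction, $\Phi_h$ contains $Q_h^\star$. It also contains $Q_h^{\mu_f,\dagger}$ for every $[0,1]$-valued $f\in\prod_h\Phi_h$.

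Let $\mathcal F_h=\mathcal W_h$ be a $1/K$-net of the $[0,1]$-valued elements of $\Phi_h$. Let $\mathcal G_h$ be a $1/K$-net of its $[0,2]$-valued elements. Both assumptions hold with $\xi=1/K$, and all residuals lie in $\Phi_h$.

Apply Theorem 3(a) with $d=D=\tilde O(M)$, $\beta=\tilde O(M)$ and $L=H\beta$. Then $\sqrt{dLK}=\tilde O(M\sqrt{HK})$ and $\Gamma=H^3D^2\beta=\tilde O(H^3M^3)$. The misspecification term $H\sqrt D$ is at most $\Gamma$. ∎

*Proof of Proposition 7.* Let $\mathcal F_h$ be a $1/K$-net of, and contained in, the set

$$\{f_h\in\mathcal Q_h\cap\Phi_h:\ 0\le f_h\le1,\ V_{f,h}\in\mathcal V_h\}.$$

This set contains $Q_h^\star$, and $\log|\mathcal F_h|\le m\log(1+4K)$. Take $\mathcal W_h$ and $\mathcal G_h$ as in the previous proof, and add $\mathcal F_h$ to $\mathcal W_h$. Both assumptions again hold with $\xi=1/K$.

With $\mathcal V_{H+1}=\{0\}$, every Nash residual lies in

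$$\mathcal Q_h+\mathrm{span}\{r_h\}+\mathbb P_h\mathcal V_{h+1},$$

a space of dimension at most $2m+1$. Hence $d_{\rm N}=O(m\log(2mK))$. All residuals and their differences lie in $\Phi_h$, so $d_\Delta,d_{\rm rel}=O(M\log(2MK))$.

Apply Theorem 3(b) with $d=\tilde\Theta(m)$, $L=\tilde\Theta(Hm)$ and $D,\beta=\tilde O(M)$. The leading term is $\tilde O(m\sqrt{HK})$, and $\Gamma=\tilde O(H^3M^5/m^2)$. ∎
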